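\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\Act}{\mathit{Act}}
\newcommand{\rew}{\mathit{rew}}
\newcommand{\obs}{\mathit{obs}}
\newcommand{\val}{\mathit{val}}
\newcommand{\ExpRew}{\mathsf{ExpRew}}
\newcommand{\MinExpRew}{\mathsf{MinExpRew}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\nm}[1]{\mathit{#1}}

\begin{document}
\title{How well can the optimal observation budget be approximated?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The optimal observability problem (OOP) asks whether a Markov decision process
(MDP) can be equipped with at most $B$ observations so that its minimal expected
reward is at most a given threshold. Konsta, Lluch Lafuente, and Matheja proved
it undecidable. We show that it stays undecidable with any fixed slack in the
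budget. For every $K$ and $\varepsilon>0$, no algorithm distinguishes MDPs whose
minimal expected reward is $0$ with a single observation from MDPs in which it
is at least $1-\varepsilon$ for every choice of $K$ observations, even if no run
collects a reward above $1$. The least sufficient budget cannot even be
approximated within some fixed power of the number of states and actions.
In contrast, if the agent cannot avoid the goal forever at zero reward, the
least budget is computable up to an additive error of one, because one extra
observation replaces infinite memory. This error is unavoidable: with unit
rewards, budget $B$, and a fixed number $a$ of actions, the OOP is decidable if
and only if $a\le B$.
\end{abstract}

\section{Introduction}

In a partially observable Markov decision process (POMDP), an agent acts on what
its sensors report. Sensors are expensive, so a designer wants to know how few
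distinct observations will do for a given task. As in~\cite{konsta}, rewards are
minimized throughout and should be read as costs.

For illustration, let an agent stand in front of a jammed door. Each push opens
the door with probability $1/2$, and walking into the closed door costs $1$. If
time is free, a sensor is of no use: pushing $n$ times before walking costs
$2^{-n}$, which tends to $0$. If every step costs $1/8$, a blind agent pays at
least $5/8$, whereas a sensor on the door lowers the cost to $3/8$. We will see
that the same distinction, whether time is free, governs how well the required
number of observations can be computed.

\smallskip\noindent\textbf{The problem.}
Konsta, Lluch Lafuente, and Matheja~\cite{konsta} formalized the designer's
question as the \emph{optimal observability problem} (\textbf{OOP}). Their main
theorem~\cite[Thm.~1]{konsta} states that it is undecidable. Their reduction
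uses up the whole budget to force one particular observation function, so it
says nothing about a designer who may exceed the budget. Such a designer does
have an algorithm: one observation per action always matches full
observability. We ask whether an algorithm can get closer to the least
sufficient budget than this trivial bound does.

\smallskip\noindent\textbf{Contributions.}
All results concern unrestricted, history-dependent strategies.
\begin{enumerate}
\item We strengthen the undecidability theorem to a gap between budget $1$ and
any fixed budget $K$, together with a gap between reward $0$ and reward
$1-\varepsilon$, in MDPs where each run collects $0$ or $1$
(Theorem~\ref{th:gap}). Hence no algorithm approximates the least budget within
any function of the optimum, or within a factor $N^{1/121}$, where $N$ is the
number of states and actions (Corollary~\ref{cor:approx}).
\item For \emph{idle-free} MDPs, in which the agent cannot stay forever in
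non-goal states of reward zero, we compute the least budget up to an additive
error of one, along with an observation function and a finite-memory strategy
that meet the threshold (Theorem~\ref{th:plusone}). The threshold is not
relaxed. The class includes all MDPs whose reward counts steps, such as the
benchmarks of~\cite{konsta}.
\item We show that the error of one cannot be removed. For every fixed $B$, the
\textbf{OOP} is undecidable with unit rewards and $B+1$ actions, and this number
of actions is the least possible (Theorem~\ref{th:exact}).
\end{enumerate}

\smallskip\noindent\textbf{Related Work.}
The decidable variants of the \textbf{OOP} in~\cite{konsta} admit only
positional strategies. Zvizdenco et al.~\cite{zvizdenco} solve those variants on
much larger instances, and quote the theorem of~\cite{konsta} for the general
problem. Chatterjee, Chmel\'{\i}k, and Topcu~\cite{cct} synthesize observations
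for almost-sure reachability under a given bound on memory. We know of no
earlier result on approximating the budget of the \textbf{OOP} for unrestricted
strategies.

For a \emph{given} observation function, reachability values cannot be
approximated \cite{condon,mhc}, whereas optimal expected costs can be
approximated if all costs are positive~\cite{ccgk}. The case $K=1$ of
Theorem~\ref{th:gap} is essentially the former result, and our gadget for it is
a variant of one by Gimbert and Oualhadj~\cite{gimbert} (see
also~\cite{fijalkow}). That gadget is defeated by a second observation. The new
step is to defeat \emph{all} observation functions within budget $K$ at once. We
do so by overlaying copies of the gadget along a hypergraph of the kind
constructed by Erd\H{o}s and Lov\'asz~\cite{erdos}. The approximation result
of~\cite{ccgk} does not decide instances whose value equals the threshold; these
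are the instances that the extra observation resolves. Further sources are
credited where we use them.

\section{Preliminaries}

We use the model of~\cite{konsta}, with rational probabilities and rewards.

\subsection{Markov Decision Processes (MDPs)}

\begin{definition}[MDPs]
An \emph{MDP} $M=(S,I,G,\Act,P,\rew)$ has a finite set $S$ of states, a
non-empty set $I\subseteq S$ of initial states, a set $G\subseteq S$ of goal
states, a finite non-empty set $\Act$ of actions, a distribution $P(s,\alpha)$
on $S$ for each state $s$ and action $\alpha$, and rewards
$\rew\colon S\to\mathbb{Q}_{\ge0}$.
\end{definition}

A run starts in a uniformly chosen initial state and stops at the first goal
state, so we never specify transitions out of $G$. Its reward $R$ is the sum of
the rewards of the visited states, the goal state included. We write $R_T$ for
the part collected at times $0,\dots,T$. A \emph{strategy} $\sigma$ chooses
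actions, possibly at random, from the history. Its \emph{expected reward}
$\ExpRew^\sigma(M)$ is $\Ex^\sigma[R]$ if $G$ is reached almost surely, and
$\infty$ otherwise. The infimum over all strategies is $\MinExpRew(M)$. It is
computable in polynomial time and attained by a deterministic strategy that
depends only on the current state~\cite{dealfaro}.

We say that $M$ has \emph{unit rewards} if $\rew$ is $1$ outside $G$ and $0$ on
$G$. We call $M$ \emph{Boolean} if one goal state has reward $1$ and all other
states have reward $0$.

\begin{example}\label{ex:door}
The door is an MDP with initial state $\nm{closed}$ and a state $\nm{open}$,
both of reward $c$, and goal states $\nm{good}$ and $\nm{bad}$ of rewards $0$
and $1$. Action $\nm{push}$ moves from $\nm{closed}$ to $\nm{open}$ with
probability $1/2$ and otherwise changes nothing. Action $\nm{walk}$ leads from
$\nm{open}$ to $\nm{good}$ and from $\nm{closed}$ to $\nm{bad}$. For $c=0$, this
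MDP is Boolean.
\end{example}

\subsection{Partially Observable Markov Decision Processes}

\begin{definition}[POMDPs]
An \emph{observation function} for $M$ is a map
$\obs\colon S\to O\uplus\{\checkmark\}$ with $\obs^{-1}(\checkmark)=G$. It is
\emph{within budget} $B$ if $|O|\le B$. The resulting POMDP is denoted by
$M\langle\obs\rangle$.
\end{definition}

A strategy for $M\langle\obs\rangle$ may depend only on the observations so far
and on its own past actions.\footnote{Our upper bounds use deterministic
strategies, which can recompute their past actions. The results therefore also
hold if past actions are hidden.} The infimum of $\ExpRew^\sigma(M)$ over these
strategies is $\MinExpRew(M\langle\obs\rangle)$, abbreviated to $\val(\obs)$. A
deterministic strategy is a function $\sigma\colon O^+\to\Act$. It has
\emph{memory} $m$ if it is computed by a finite automaton with output and at
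most $m$ states. The expected reward of a finite-memory strategy can be computed
exactly from a finite Markov chain.

\section{Approximating the Optimal Budget}

\subsection{Problem Statement}

Let $v_B(M)$ be the minimum of $\val(\obs)$ over all observation functions
within budget $B$. Up to renaming, there are finitely many of them.

\begin{definition}[OOP~\cite{konsta} and Optimal Budget]
Given an MDP $M$, an integer $B\ge1$, and $\tau\in\mathbb{Q}_{\ge0}$, the
\textbf{OOP} asks whether $v_B(M)\le\tau$. The \emph{optimal budget}
$B^*(M,\tau)$ is the least such $B$, or $\infty$ if there is none.
\end{definition}

As noted in~\cite[Sec.~4.1]{konsta}, one can label each state by the action that
an optimal strategy of $M$ takes there. Thus
\begin{equation}\label{eq:trivial}
v_1(M)\ \ge\ v_2(M)\ \ge\ \cdots,
\qquad v_B(M)=\MinExpRew(M)\ \text{ for all } B\ge|\Act|.
\end{equation}

\begin{example}[cntd.]
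For $c=0$, we have $v_1=0$, although no blind strategy attains this infimum. For
$c=1/8$, we have $v_1=\min_n\big((n+1)/8+2^{-n}\big)=5/8$ and $v_2=3/8$.
\end{example}

\subsection{Undecidability}

\begin{theorem}[Undecidability with a Budget Gap]\label{th:gap}
Fix an integer $K\ge1$ and a rational $\varepsilon\in(0,1)$. There is no
algorithm that, given a Boolean MDP $M$ with $|S|+|\Act|\le40^6K^{120}$ that
satisfies one of
\[
v_1(M)=0\qquad\text{and}\qquad v_K(M)\ge1-\varepsilon,
\]
decides which of the two holds.
\end{theorem}

We reduce from emptiness of probabilistic automata. Such an automaton $\A$ has a
finite state set $Q$, a rational initial distribution $\pi$, rational stochastic
matrices $P_0,P_1$, and a set of accepting states. For $w\in\{0,1\}^*$, let
$\A(w)$ be the probability of being in an accepting state after reading $w$. Put
$\lambda=1/18$.

\begin{proposition}[Rote~{\cite[Thm.~1(c)]{rote}}]\label{prop:rote}
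Given $\A$ with $|Q|=18$, it is undecidable whether $\A(w)>\lambda$ for some
$w\in\{0,1\}^*$.
\end{proposition}

We first turn $\A$ into a game that a blind agent can win with probability close
to one if such a word exists, and with probability at most $1/2$ otherwise. Disjoint
copies of this game would not prove the theorem, since a designer could reuse
the same two observations in each copy. We therefore let the copies share their
states, in such a way that every observation function is constant on some copy.

\paragraph{The game $\Gamma$.}
The game has the $20$ states $C=Q\uplus\{\nm{ref},\nm{off}\}$ and the actions
$0$, $1$, $\nm{check}$, $\nm{bet}$. It starts in the distribution
$\iota=\frac12\pi+\frac12\delta_{\nm{ref}}$, where $\delta_{\nm{ref}}$ is a
point mass.
\begin{itemize}
\item The letters $0$ and $1$ act on $Q$ as in $\A$, and fix $\nm{ref}$ and
$\nm{off}$.
\item Action $\nm{check}$ sends accepting states to the distribution $\pi$ and
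the other states of $Q$ to $\nm{off}$. It keeps $\nm{ref}$ in place with
probability $\lambda$ and otherwise sends it to $\nm{off}$. It fixes $\nm{off}$.
\item Action $\nm{bet}$ ends the game with a \emph{win} from $Q$ and with a
\emph{loss} from $\nm{ref}$. It sends $\nm{off}$ to the distribution $\iota$.
\end{itemize}

\begin{lemma}\label{lem:game}
\textnormal{(a)} If $\A(w)>\lambda$ for some $w$, then for each $\eta>0$ some
finite action sequence surely ends $\Gamma$ and loses with probability at most
$\eta$.

\textnormal{(b)} Otherwise, after every finite action sequence, the probability
of having won is at most the probability of having lost.
\end{lemma}

\begin{proof}
(a) Let $x=\A(w)>\lambda$. From $\iota$, the sequence
$(w\,\nm{check})^n\,\nm{bet}$ wins with probability $x^n/2$, loses with
probability $\lambda^n/2$, and otherwise returns to $\iota$. Repeat it $j$ times
and append one more $\nm{bet}$, which surely ends the game. The probability of
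losing is at most $\lambda^n/(x^n+\lambda^n)+(1-x^n/2)^j$. Choose $n$ and then
$j$ large.

(b) We claim that at the start, and after each $\nm{check}$ or $\nm{bet}$, the
state probabilities on $Q$ form a vector $a\pi$, where $a$ is at most the
probability $b$ of $\nm{ref}$. Initially, $a=b=1/2$. Suppose a word
$u\in\{0,1\}^*$ is played next. A subsequent $\nm{check}$ replaces $(a,b)$ by
$(a\A(u),\lambda b)$, and $\A(u)\le\lambda$. A subsequent $\nm{bet}$ makes both
numbers equal to half the previous probability of $\nm{off}$. This proves the
claim. Each $\nm{bet}$ adds $a$ to the probability of having won and $b\ge a$ to
that of having lost. \qed
\end{proof}

\paragraph{Overlaying the copies.}
The following lemma is a version of a result of Erd\H{o}s and
Lov\'asz~\cite{erdos} with weaker bounds. Appendix~\ref{app:hyper} gives a short
proof.

\begin{lemma}\label{lem:hyper}
For $k\ge2$ and $K\ge1$, there are a set $V$ of size $4k^4K^{2k}$ and a family
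$E$ of at most $8k^4K^{3k}$ subsets of $V$ of size $k$, called edges, such that
\textnormal{(i)}~distinct edges share at most one element, and
\textnormal{(ii)}~every coloring of $V$ with $K$ colors is constant on some
edge.
\end{lemma}

\begin{proof}[of Theorem~\ref{th:gap}]
Fix $(V,E)$ as in Lemma~\ref{lem:hyper} for $k=40$. For each edge $e$, name its
$40$ elements $e[c,i]$, with $c\in C$ and $i\in\{1,2\}$, in an arbitrary way. We
call $e[c,1]$ and $e[c,2]$ \emph{twins} in $e$. Let
$\gamma=\varepsilon/(2|E|)$.

\paragraph{Construction of $M$.}
Given $\A$, let
\begin{align*}
I&=\{t_e\mid e\in E\}, & G&=\{\nm{good},\nm{bad}\},\\
S&=V\uplus I\uplus G, & \Act&=E\times\{0,1,\nm{check},\nm{bet},\nm{go}\}.
\end{align*}
The state $\nm{bad}$ has reward $1$, and all others have reward $0$. The
transitions are as follows, where $i'\in\{1,2\}$ is always a fresh fair coin.
\begin{enumerate}
\item In $t_e$, action $(e,\nm{go})$ draws $c'$ from $\iota$ and moves to
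$e[c',i']$. All other actions fix $t_e$.
\item In $e[c,i]$, action $(e,\alpha)$ with $\alpha\ne\nm{go}$ performs one step
of $\Gamma$ from $c$ under $\alpha$. If the result is a state $c'$, the run
moves to $e[c',i']$. After a loss, it moves to $\nm{bad}$. After a win, it moves
to $\nm{good}$ with probability $\gamma$, and otherwise to a uniformly chosen
state of $I$.
\item In $s\in V$, action $(e,\alpha)$ leads to $\nm{bad}$ if $s\notin e$ or
$\alpha=\nm{go}$.
\end{enumerate}
A state of $V$ may lie in many edges, but the rules are unambiguous because the
action names the edge. The MDP is Boolean and computable from $\A$, and
$|S|+|\Act|=|V|+6|E|+2\le40^6K^{120}$.

A run consists of \emph{attempts}. An attempt begins when a state of $I$ is
drawn, either initially or by rule~2. It lasts until a win occurs in rule~2, in
which case it is \emph{won}, or until $\nm{bad}$ is reached.

\paragraph{If some word has $\A(w)>\lambda$, then $v_1(M)=0$.}
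Let $\eta>0$, and let $\alpha_1\dots\alpha_j$ be the sequence of
Lemma~\ref{lem:game}(a). Consider the blind strategy that cycles through the
edges forever and, for each edge $e$, plays the block
\[
(e,\nm{go})\,(e,\alpha_1)\cdots(e,\alpha_j).
\]
An attempt that begins in $t_e$ waits there for the start of the next block of
$e$. It ends within that block, and it ends in $\nm{bad}$ with probability at
most $\eta$. Each attempt is followed by another with probability at most
$1-\gamma$. Hence $G$ is reached almost surely, after at most $1/\gamma$
attempts in expectation, and the expected reward is at most $\eta/\gamma$. Since
$\eta$ is arbitrary, $v_1(M)=0$.

\paragraph{If all words have $\A(w)\le\lambda$, then $v_K(M)\ge1-\varepsilon$.}
Let $\obs$ be within budget $K$, and let $\sigma$ be any strategy for
$M\langle\obs\rangle$. By Lemma~\ref{lem:hyper}(ii), $\obs$ has a constant value
$o$ on some edge $e$. Call the actions $(e,\alpha)$ with $\alpha\ne\nm{go}$
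\emph{native}, and all others \emph{foreign}.

Condition on any prefix of a run that ends with action $(e,\nm{go})$ being
chosen in $t_e$. We claim that the current attempt is won with probability at
most $1/2$. Draw in advance the infinite sequence of actions that $\sigma$ would
play if it observed $o$ forever from now on. This sequence is independent of the
random transitions still to come. Native actions keep the attempt inside $e$,
where the observation is $o$. So the attempt follows the sequence up to and
including the first foreign action, unless it ends earlier. It suffices to prove
the claim for each fixed sequence.

If all actions in the sequence are native, the attempt is a play of $\Gamma$,
and the claim follows from Lemma~\ref{lem:game}(b) by taking the limit over
prefixes. Otherwise, let $W$ and $L$ be the probabilities that the attempt is
won and lost, respectively, before the first foreign action. By
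Lemma~\ref{lem:game}(b), $W\le L$. The remaining probability $1-W-L$ lies on
$e$. Twins are equally likely, so no single state carries more than half of it.
By rule~3 and Lemma~\ref{lem:hyper}(i), a foreign action sends all states of $e$
except at most one to $\nm{bad}$. Whatever happens afterwards, the attempt is
therefore won with probability at most
\[
W+\tfrac12(1-W-L)\ \le\ \tfrac12 .
\]
This proves the claim.

Each attempt begins in $t_e$ with probability $1/|E|$, independently of the
past. Given the past, it is thus won with probability at most $1-1/(2|E|)$. To
reach $\nm{good}$ after exactly $j$ attempts, a run must win all of them and
then take a transition of probability $\gamma$. Hence
\[
\Pr(\text{reach }\nm{good})\ \le\
\gamma\sum_{j\ge1}\Big(1-\frac1{2|E|}\Big)^j\ \le\ 2|E|\gamma\ =\ \varepsilon .
\]
If $\sigma$ reaches $G$ almost surely, its expected reward is the probability of
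$\nm{bad}$, which is at least $1-\varepsilon$. If not, its expected reward is
infinite.

\smallskip
An algorithm separating the two cases would contradict
Proposition~\ref{prop:rote}. \qed
\end{proof}

The theorem already applies to the question that motivates~\cite{konsta}: how
many observations preserve the reward obtained under full observability?

\begin{corollary}[Inapproximability]\label{cor:approx}
Fix $c\in[0,1)$ and a function $f\colon\mathbb{N}\to\mathbb{N}$. No algorithm
computes, for every Boolean MDP $M$ with $\MinExpRew(M)=0$, a budget $B$ with
$v_B(M)\le c$ and
\[
B\ \le\ \max\big\{f(B^*),\ (|S|+|\Act|)^{1/121}\cdot B^*\big\},
\qquad\text{where } B^*=B^*(M,0).
\]
\end{corollary}

\begin{proof}
Take $K\ge\max\{f(1),40^6\}$ and $\varepsilon<1-c$, and let $M$ be an input as
in Theorem~\ref{th:gap}. Then $|S|+|\Act|\le K^{121}$. If $\MinExpRew(M)>0$,
which we can test, then $v_1(M)\ne0$. Otherwise, run the supposed algorithm. It
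returns $B\le K$ if $v_1(M)=0$, and $B>K$ if $v_K(M)\ge1-\varepsilon>c$. This
contradicts Theorem~\ref{th:gap}. \qed
\end{proof}

\section{Optimal Observability for Idle-Free MDPs}

The blind agent in the proof of Theorem~\ref{th:gap} takes arbitrarily long at
no cost. We now exclude this possibility. Section~\ref{sec:plusone} shows that
one extra observation then suffices for an algorithm, and
Section~\ref{sec:exact} shows that it is needed.

\begin{definition}[Idle-Free MDPs]
A non-empty set $Z\subseteq S\setminus G$ is \emph{idle} if each of its states
has reward $0$ and has an action whose successors all lie in $Z$. An MDP is
\emph{idle-free} if it has no idle set.
\end{definition}

An MDP is idle-free if all its non-goal states have positive reward. It is also
idle-free if every step reaches $G$ with positive probability, which is the
usual way to model discounting.

\subsection{One Extra Observation}\label{sec:plusone}

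\begin{theorem}[Approximation within One]\label{th:plusone}
For idle-free MDPs $M$, the following hold.
\begin{enumerate}
\item[\textnormal{(a)}] If $v_B(M)<\infty$, then some observation function
within budget $B+1$ admits a deterministic finite-memory strategy with expected
reward at most $v_B(M)$.
\item[\textnormal{(b)}] There is an algorithm that, given $(M,B,\tau)$, either
reports correctly that $v_B(M)>\tau$, or returns an observation function within
budget $B+1$ and a deterministic finite-memory strategy for it with expected
reward at most $\tau$.
\item[\textnormal{(c)}] There is an algorithm that, given $(M,\tau)$, decides
whether $B^*(M,\tau)$ is finite and, if so, returns such a function and strategy
within budget $B^*(M,\tau)+1$.
\end{enumerate}
\end{theorem}

We need two standard facts about a fixed observation function. For positive
costs, they are close to the approximation results of~\cite{ccgk}. We prove them
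for idle-free MDPs in Appendix~\ref{app:standard}. Let $\val_T(\obs)$ be the
infimum of $\Ex^\sigma[R_T]$ over all strategies for $M\langle\obs\rangle$.

\begin{lemma}\label{lem:standard}
Let $M$ be idle-free and $\obs$ an observation function.
\begin{enumerate}
\item[\textnormal{(a)}] Every strategy satisfies
$\ExpRew^\sigma(M)=\sup_T\Ex^\sigma[R_T]$. The numbers $\val_T(\obs)$ are
rational and computable, their supremum is $\val(\obs)$, and some deterministic
strategy attains $\val(\obs)$.
\item[\textnormal{(b)}] If $\val(\obs)<x<\infty$, then some deterministic
finite-memory strategy has expected reward below $x$.
\end{enumerate}
\end{lemma}

Thus $\val(\obs)>\tau$ and $\val(\obs)<\tau$ both have finite certificates, and
the difficulty lies in equality. For $s\in S\setminus G$, let $\obs_s$ be
obtained from $\obs$ by giving $s$ a new observation of its own. The next lemma
shows that either some $\obs_s$ breaks the equality, or the equality has a
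finite certificate too. Its first step is the familiar principle that
information is worthless only if it leaves an optimal decision optimal
(cf.~\cite{delara}).

\begin{lemma}\label{lem:key}
Let $M$ be idle-free and $\val(\obs)<\infty$. Then $\val(\obs_s)<\val(\obs)$ for
some $s\in S\setminus G$, or $\val(\obs)$ is attained by a deterministic
strategy for $M\langle\obs\rangle$ with memory $2^{|S|}$.
\end{lemma}

\begin{proof}
Write $v=\val(\obs)$ and assume that $\val(\obs_s)\ge v$ for all $s$. Let
$\sigma$ be a deterministic strategy attaining $v$. For $h\in O^+$, let
$\mu(h,s)$ be the probability under $\sigma$ that the observations begin with
$h$ and that the last observation of $h$ is made in state $s$. Let
$X(h)=\{s\mid\mu(h,s)>0\}$. For $s\in X(h)$, let $J(h,s)$ be the expected reward
of starting in $s$ and answering each sequence $y\in O^*$ of further
observations with $\sigma(hy)$. It includes $\rew(s)$, and it is finite because
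$v$ is finite.

\paragraph{$J(h,s)$ does not depend on $h$.}
Suppose $s\in X(h)\cap X(h')$ and $J(h',s)<J(h,s)$. An agent using $\obs_s$ can
recover the observations of $\obs$, and it knows when it is in $s$. Let it
follow $\sigma$, with one exception: if the history is $h$ and the state is $s$,
it continues as $\sigma$ would after $h'$. Its expected reward is
\[
v-\mu(h,s)\big(J(h,s)-J(h',s)\big)\ <\ v,
\]
contrary to the assumption.

We may therefore write $u(s)=J(h,s)$. Put $u(s)=\rew(s)$ for $s\in G$. Then $v$
is the average of $u$ over $I$. Unfolding one step of $\sigma$ gives
\begin{equation}\label{eq:u}
u(s)=\rew(s)+\sum_{s'}P(s,\sigma(h))(s')\,u(s')
\qquad\text{for all } s\in X(h).
\end{equation}
Here the sum ranges over the successors $s'$ of $s$ under $\sigma(h)$, each of
which lies in $G$ or in $X(h\,\obs(s'))$.

\paragraph{The finite-memory strategy.}
Let $\X$ be the family of non-empty sets $X(h)$. For each $X\in\X$, choose $h_X$
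with $X(h_X)=X$. The strategy $\rho$ has a start state and the memory states
$\X$, so its memory is $2^{|S|}$. On the first observation $o\in O$, it stores
$X(o)$. With $X$ in memory, it plays $\sigma(h_X)$, and on the next observation
$o\in O$ it stores $X(h_Xo)$. By induction, the stored set contains the current
state as long as the run continues. In particular, it belongs to $\X$; updates
that cannot occur are defined arbitrarily.

Consequently, \eqref{eq:u} holds for the current state and the chosen action at
every step of $\rho$. Let $Y_T$ be the reward collected before time $T$ plus the
value of $u$ at the state at time $T$, kept constant once $G$ is reached. By
\eqref{eq:u}, $\Ex^\rho[Y_T]=\Ex^\rho[Y_0]=v$. Since $u\ge\rew$, we have
$R_T\le Y_T$. Lemma~\ref{lem:standard}(a) now gives $\ExpRew^\rho(M)\le v$. \qed
\end{proof}

\begin{example}[cntd.]
Let $\obs$ be the blind observation function for the door. For $c=1/8$, the
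first alternative holds, since $\val(\obs_{\nm{open}})=3/8<5/8$. For $c=0$, the
set $\{\nm{closed},\nm{open}\}$ is idle and both alternatives fail: the value
$0$ can be neither improved nor attained.
\end{example}

\begin{proof}[of Theorem~\ref{th:plusone}]
(a) Apply Lemma~\ref{lem:key} to a function $\obs$ within budget $B$ with
$\val(\obs)=v_B(M)$. The second alternative gives the strategy directly. In the
first, apply Lemma~\ref{lem:standard}(b) to $\obs_s$ with $x=v_B(M)$.

(b) For $T=1,2,\dots$, perform two finite searches.
\begin{enumerate}
\item If $\val_T(\obs)>\tau$ for all $\obs$ within budget $B$, report
$v_B(M)>\tau$.
\item Evaluate all deterministic strategies with memory $T$ for all observation
functions within budget $B+1$. If one has expected reward at most $\tau$, return
it with its observation function.
\end{enumerate}
Both answers are correct, the first because $\val_T\le\val$. If $v_B(M)>\tau$,
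the first search succeeds for large $T$ by Lemma~\ref{lem:standard}(a). If
$v_B(M)\le\tau$, the second succeeds for large $T$ by part~(a). So the algorithm
terminates.

(c) By \eqref{eq:trivial}, $B^*(M,\tau)$ is finite iff $\MinExpRew(M)\le\tau$.
In that case, run (b) for $B=1,2,\dots$ until it returns a strategy. This
happens at the latest for $B=B^*(M,\tau)$. \qed
\end{proof}

The extra observation in part~(a) is a sensor on a single state. The proof
therefore applies unchanged to the sensor selection problem of~\cite{konsta}, in
which the budget counts such sensors, when history-dependent strategies are
allowed. Moreover, at the threshold of Corollary~\ref{cor:approx}, no extra
observation is needed.

\begin{corollary}
For idle-free MDPs $M$ with $\tau=\MinExpRew(M)<\infty$, the budget
$B^*(M,\tau)$ is computable exactly.
\end{corollary}

\begin{proof}
No observation function has a value below $\tau$. By Lemma~\ref{lem:key},
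$\val(\obs)\le\tau$ thus holds iff a deterministic strategy with memory
$2^{|S|}$ attains $\tau$. This is a finite search. \qed
\end{proof}

\subsection{No Extra Observation}\label{sec:exact}

For general thresholds, the additive error in Theorem~\ref{th:plusone} is
necessary as soon as the trivial bound \eqref{eq:trivial} does not apply.

\begin{theorem}[Decidability Frontier]\label{th:exact}
Fix $a,B\ge1$. The \textnormal{\textbf{OOP}} with budget $B$ for MDPs with $a$
actions is solvable in polynomial time if $a\le B$. If $a>B$, it is undecidable,
even for unit rewards.
\end{theorem}

We start with $B=1$. Since we need two actions, unit rewards, and a non-strict
threshold at the same time, we give a direct reduction from the infinite Post
correspondence problem. It compares two numbers through their squared
difference, a classical device for probabilistic automata
(cf.~\cite{blondel,rote}).

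\begin{proposition}[Ruohonen~\cite{ruohonen}; see also~\cite{finkel}]
\label{prop:pcp}
Given morphisms $\varphi,\psi$ that map the letters of a finite alphabet $D$ to
non-empty words over $\{1,2\}$, it is undecidable whether $\varphi(w)=\psi(w)$
for some infinite word $w\in D^\omega$.
\end{proposition}

\begin{lemma}\label{lem:blind}
Given $\theta\in\mathbb{Q}_{\ge0}$ and an MDP $N$ with unit rewards, actions
$\{0,1\}$, one initial state $s_0$, and one goal state $g$, it is undecidable
whether $v_1(N)\le\theta$.
\end{lemma}

\begin{proof}
Take $\varphi,\psi$ as in Proposition~\ref{prop:pcp}. By duplicating letters,
assume $D=\{0,1\}^\ell$ with $\ell\ge1$. For a finite or infinite word $y$ over
$\{1,2\}$, let $[y]=\sum_jy_j4^{-j}$. This map is injective on infinite words.

For a morphism $f$, consider a process with states $*,\top,\bot$ that starts in
$*$ and reads letters of $D$. The states $\top$ and $\bot$ are absorbing. On
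letter $d$, the state $*$ is kept with probability $4^{-|f(d)|}$, becomes $\top$
with probability $[f(d)]$, and becomes $\bot$ otherwise. On $w\in D^\omega$, the
process is almost surely absorbed, and it ends in $\top$ with probability
$[f(w)]$.

Run two independent such processes on the same word, each having picked
$\varphi$ or $\psi$ by a fair coin. A \emph{configuration} records both coins
and both states. It is \emph{settled} if neither state is $*$; it then never
changes. A settled configuration is \emph{marked} if the coins agree and both
states are $\top$, or if the coins differ and not both states are $\top$. With
$x=[\varphi(w)]$ and $y=[\psi(w)]$, the final configuration is marked with
probability
\[
\tfrac14\big(x^2+y^2+2(1-xy)\big)=\tfrac12+\tfrac14(x-y)^2 .
\]
From configuration $c$, letter $d$ leads to a settled configuration with some
probability $q(c,d)\ge(3/4)^2>1/2$.

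The MDP $N$ tosses the two coins in $s_0$. Afterwards, its state holds a
configuration $c$ and fewer than $\ell$ bits, and each action appends a bit.
When a letter $d$ is complete, $N$ clears the bits and draws the next
configuration $c'$. If $c'$ is settled, $N$ \emph{exits} in the same step with
probability $1/(2q(c,d))$. An exit leads to $g$, directly if $c'$ is unmarked
and through one extra state if $c'$ is marked. Without an exit, $N$ continues
from $c'$.

Each letter takes $\ell$ steps and causes an exit with probability exactly
$1/2$. The configuration at the exit is settled and hence final. So the blind
strategy that spells $w$ has expected reward
\[
1+2\ell+\tfrac12+\tfrac14\big([\varphi(w)]-[\psi(w)]\big)^2 .
\]
By Lemma~\ref{lem:standard}(a), some $w$ attains $v_1(N)$. Hence
$v_1(N)\le2\ell+3/2$ iff $\varphi(w)=\psi(w)$ for some $w$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:exact}]
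The case $a\le B$ follows from \eqref{eq:trivial}. Since actions can be
duplicated, it remains to treat $a=B+1$. We adapt the device by
which~\cite{konsta} forces an observation function. There, every action is
copied once per observation. Here, each observation but the first needs only one
action.

Let $(N,\theta)$ be as in Lemma~\ref{lem:blind}. Partition $\Act=\{0,\dots,B\}$
into $A_1=\{0,1\}$ and $A_j=\{j\}$ for $2\le j\le B$. Obtain $M$ from $N$ by
adding initial states $z_1,\dots,z_B$ and an absorbing non-goal sink, all of
reward $1$. In $z_j$, an action of $A_j$ leads to a uniformly chosen element of
$\{z_1,\dots,z_B,g\}$, and every other action leads to the sink. In the non-goal
states of $N$, actions outside $A_1$ lead to the sink. From $z_j$, every
strategy that avoids the sink collects $B+1$ in expectation. We claim that
\[
v_B(M)=\frac{v_1(N)+B(B+1)}{B+1},
\]
which reduces the problem of Lemma~\ref{lem:blind} to the \textbf{OOP} with
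budget $B$.

For ``$\le$'', give $z_j$ observation $j$ and all other non-goal states
observation $1$. On observation $j\ge2$, play $j$. On observation $1$ at time
$t$, play what an optimal deterministic blind strategy for $N$ plays at time
$t$.

For ``$\ge$'', let $\obs$ be within budget $B$ with $\val(\obs)<\infty$, and let
$\sigma$ be a deterministic strategy attaining this value. It never reaches the
sink. The states $z_j$ are initial and the sets $A_j$ are disjoint, so the $z_j$
have distinct observations. After renaming, $\obs(z_j)=j$, and the budget is
exhausted. By induction on $t$, every sequence $z_{j_0}\dots z_{j_t}$ has
positive probability under $\sigma$, and therefore
$\sigma(j_0\dots j_t)\in A_{j_t}$. A run from $s_0$ can thus never make an
observation $j\ge2$, since its next state would be the sink. So it follows the
fixed action sequence $\sigma(1),\sigma(11),\dots$ over $\{0,1\}$ and collects
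at least $v_1(N)$ in expectation. Averaging over the $B+1$ initial states proves
the claim. \qed
\end{proof}

\section{Conclusion and Future Work}

In general, no algorithm can tell whether one observation suffices or $K$
observations fall far short, for any fixed $K$. For idle-free MDPs, the optimal
budget is computable up to an additive error of one, and not exactly. Two
quantitative questions remain. We have not optimized the exponent $1/121$, and
we do not know whether it can approach the value $1$ given by the trivial
bound~\eqref{eq:trivial}. We have also given no bound on the running time of the
algorithm in Theorem~\ref{th:plusone}, whose complexity we leave open.

\begin{thebibliography}{99}

\bibitem{dealfaro}
de Alfaro, L.: Computing minimum and maximum reachability times in probabilistic
systems. In: CONCUR (1999)

\bibitem{blondel}
Blondel, V.D., Canterini, V.: Undecidable problems for probabilistic automata of
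fixed dimension. Theory Comput. Syst. \textbf{36}, 231--245 (2003)

\bibitem{ccgk}
Chatterjee, K., Chmel\'{\i}k, M., Gupta, R., Kanodia, A.: Optimal cost
almost-sure reachability in POMDPs. Artif. Intell. \textbf{234} (2016).
arXiv:1411.3880

\bibitem{cct}
Chatterjee, K., Chmel\'{\i}k, M., Topcu, U.: Sensor synthesis for POMDPs with
reachability objectives. In: ICAPS. pp. 47--55 (2018)

\bibitem{condon}
Condon, A., Lipton, R.J.: On the complexity of space bounded interactive proofs.
In: FOCS (1989)

\bibitem{delara}
De Lara, M., Gossner, O.: Payoffs-beliefs duality and the value of information.
arXiv:1908.01633 (2019)

\bibitem{erdos}
Erd\H{o}s, P., Lov\'asz, L.: Problems and results on 3-chromatic hypergraphs and
some related questions. In: Infinite and Finite Sets. pp. 609--627.
North-Holland (1975)

\bibitem{fijalkow}
Fijalkow, N.: Undecidability results for probabilistic automata. ACM SIGLOG News
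\textbf{4}(4) (2017)

\bibitem{finkel}
Finkel, O.: The exact complexity of the infinite Post correspondence problem.
Inf. Process. Lett. \textbf{115}, 609--611 (2015)

\bibitem{gimbert}
Gimbert, H., Oualhadj, Y.: Probabilistic automata on finite words: Decidable and
undecidable problems. In: ICALP (2010)

\bibitem{konsta}
Konsta, A.M., Lluch Lafuente, A., Matheja, C.: What should be observed for
optimal reward in POMDPs? In: CAV (2024). arXiv:2405.10768

\bibitem{mhc}
Madani, O., Hanks, S., Condon, A.: On the undecidability of probabilistic
planning and related stochastic optimization problems. Artif. Intell.
\textbf{147}, 5--34 (2003)

\bibitem{rote}
Rote, G.: Probabilistic finite automaton emptiness is undecidable for a fixed
automaton. arXiv:2412.05198 (2024)

\bibitem{ruohonen}
Ruohonen, K.: Reversible machines and Post's correspondence problem for biprefix
morphisms. Elektron. Informationsverarb. Kybernet. \textbf{21}, 579--595 (1985)

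\bibitem{zvizdenco}
Zvizdenco, A., Veiga Bosquetti, A.C., Lluch Lafuente, A., Matheja, C.: Scaling
observation-aware planning in uncertain domains. arXiv:2605.22364 (2026)

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:hyper}}\label{app:hyper}

Let $n=|V|=4k^4K^{2k}$ and $m=2nK^k=8k^4K^{3k}$. We add edges one at a time
while maintaining~(i). Call a coloring \emph{alive} if it is constant on no edge
chosen so far. Suppose that fewer than $m$ edges have been chosen and that some
coloring is alive.

Draw $k$ elements of $V$ independently and uniformly. Call the draw
\emph{admissible} if the elements are distinct and no two of them lie in a
common edge. By the union bound over pairs of positions, the draw is
inadmissible with probability at most
\[
\frac{k^2}{2}\Big(\frac1n+\frac{mk^2}{n^2}\Big)
\ \le\ \frac{2k^4K^k}{n}\ =\ \frac{K^{-k}}2 .
\]
Fix a coloring whose classes have relative sizes $p_1,\dots,p_K$. It is constant
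on the draw with probability $\sum_ip_i^k\ge K^{1-k}$, by convexity. So the draw
is both admissible and monochromatic with probability at least $K^{1-k}/2$.
Averaging over the colorings that are alive, some admissible draw is
monochromatic for at least this fraction of them. Add it as an edge.

If $m$ edges are added in this way, the number of colorings still alive is at
most $K^n\exp(-mK^{1-k}/2)=K^n\exp(-nK)<1$. Hence the process ends after at most
$m$ edges with no coloring alive, which is~(ii). \qed

\subsection{Proof of Lemma~\ref{lem:standard}}\label{app:standard}

\paragraph{Part (a).}
Let $Z_0$ be the set of non-goal states of reward $0$. Let $Z_{i+1}$ consist of
the states of $Z_i$ that have an action with all successors in $Z_i$. Since
there is no idle set, the sequence decreases strictly until it is empty, so
$Z_{|S|}=\emptyset$. Let $p$ be the least positive transition probability. In a
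state of $Z_i\setminus Z_{i+1}$, every action leaves $Z_i$ with probability at
least $p$. Thus, after any history ending in $Z_0$, the run leaves $Z_0$ within
$|S|$ steps with probability at least $p^{|S|}$. Almost every run that avoids
$G$ therefore visits states of positive reward infinitely often and has
$R=\infty$. It follows that $\ExpRew^\sigma(M)=\Ex^\sigma[R]$ for every
$\sigma$. By monotone convergence, this equals $\sup_T\Ex^\sigma[R_T]$.

Over a finite horizon, a randomized strategy is a mixture of deterministic ones,
as its random choices can be drawn in advance. There are finitely many
deterministic strategies up to time $T$. So $\val_T(\obs)$ is rational,
computable, and attained by a deterministic $\sigma_T$. Since $O^+$ is countable
and $\Act$ is finite, a subsequence of the $\sigma_T$ converges pointwise to a
deterministic $\sigma$. For each $t$, there is $T\ge t$ such that $\sigma$ and
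$\sigma_T$ agree up to time $t$. Then
$\Ex^\sigma[R_t]=\Ex^{\sigma_T}[R_t]\le\val_T(\obs)$. Hence
\[
\val(\obs)\ \le\ \ExpRew^\sigma(M)\ \le\ \sup_T\val_T(\obs)\ \le\ \val(\obs).
\]

\paragraph{Part (b).}
Let $\sigma$ be a deterministic strategy attaining $\val(\obs)<\infty$. Define
$X(h)$, $\X$, and $h_X$ as in the proof of Lemma~\ref{lem:key}; these
definitions depend only on $\sigma$. For $X\in\X$, let $\sigma_X$ be the
continuation of $\sigma$ after $h_X$. It reaches $G$ almost surely from every
state of $X$. Since $\X$ is finite, there is $\ell\ge1$ such that each
$\sigma_X$ reaches $G$ within $\ell$ steps with probability at least $1/2$ from
each state of $X$.

Define $\rho_T$ as follows. It follows $\sigma$ for $T$ steps and stores $X(h)$,
where $h$ is the history observed. It then plays in rounds. With $X$ in memory,
it follows $\sigma_X$ for $\ell$ steps. If it observes $y\in O^\ell$ meanwhile,
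it stores $X(h_Xy)$ for the next round. The stored set contains the current
state at the start of each round, so it belongs to $\X$. The strategy is
deterministic and has finite memory.

Each round ends the run with probability at least $1/2$, so at most two rounds
are played in expectation. Therefore
\[
\ExpRew^{\rho_T}(M)\ \le\ \val(\obs)+2\ell\cdot\max_s\rew(s)\cdot
{\Pr}^\sigma(G\text{ is not reached by time }T).
\]
The last probability tends to $0$, so the right-hand side is below $x$ for large
$T$. \qed

\end{document}
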